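# Stochastic Bilevel Optimization: The Exact Cost of Lower-Level Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The stocBiO algorithm of Ji, Yang and Liang reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ on nonconvex-strongly-convex bilevel problems using $\mathcal O(\kappa^9\epsilon^{-2})$ stochastic lower-level gradients. We determine how far this count can be reduced. Like stocBiO, let an algorithm use each sample once and compute Jacobian-vector products in reverse mode. The optimal count is then $\Theta(\kappa^{15/2}\epsilon^{-7/4})$, with no logarithmic gap. The lower bound holds for randomized algorithms that receive any dimension-independent number of exact upper-level gradients, Jacobian-vector products and Hessian-vector products for free. The matching algorithm increases none of the other costs of stocBiO, and its total cost is optimal whenever $\epsilon\ge\kappa^{-6}$. The optimal count falls to $\Theta(\kappa^6\epsilon^{-3/2})$ if samples may be reused, and to $\Theta(\kappa^6\epsilon^{-1})$ if the forward-mode product is available. These results hold under the assumptions used in the analysis of stocBiO. If the lower-level loss is also jointly smooth, they hold among algorithms that query within a constant distance of the lower-level solution.

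## 1 Introduction

Hyperparameter optimization and data reweighting lead to the problem

$$
\min_x\ \Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_y g(x,y),\tag{1}
$$

where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$. The lower-level loss is strongly convex in $y$ with condition number $\kappa$, and $\Phi$ may be nonconvex. Throughout, $\epsilon$ bounds the *squared* gradient norm, and cited rates are converted to this convention.

Ji et al. (2021) measure an algorithm by four counts: upper-level gradients $\mathrm{Gc}(F,\epsilon)$, lower-level gradients $\mathrm{Gc}(G,\epsilon)$, Jacobian-vector products $\mathrm{JV}(G,\epsilon)$ and Hessian-vector products $\mathrm{HV}(G,\epsilon)$. The second count stands out in Table 1. It is the only one in which stocBiO improves the power of $\epsilon$ over BSA (Ghadimi and Wang, 2018), and it still dominates the cost of stocBiO.

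**Table 1.** Complexities with single-use samples and reverse-mode products. The first two rows are as reported by Ji et al. (2021), with logarithms omitted.

| | $\mathrm{Gc}(F,\epsilon)$ | $\mathrm{Gc}(G,\epsilon)$ | $\mathrm{JV}(G,\epsilon)$ | $\mathrm{HV}(G,\epsilon)$ |
|---|---|---|---|---|
| BSA | $\kappa^6\epsilon^{-2}$ | $\kappa^9\epsilon^{-3}$ | $\kappa^6\epsilon^{-2}$ | $\kappa^6\epsilon^{-2}$ |
| stocBiO | $\kappa^5\epsilon^{-2}$ | $\kappa^9\epsilon^{-2}$ | $\kappa^5\epsilon^{-2}$ | $\kappa^6\epsilon^{-2}$ |
| **transBiO (Theorem 1)** | $\kappa^4\epsilon^{-2}$ | $\kappa^{15/2}\epsilon^{-7/4}$ | $\kappa^5\epsilon^{-2}$ | $\kappa^6\epsilon^{-2}$ |
| **Lower bound (Theorem 2)** | free | $\kappa^{15/2}\epsilon^{-7/4}$ | free | free |

A lower bound on the total number of calls does not say whether these gradients are needed, because second-order products can do much of their work. Hessian-vector products reveal how $\nabla_yg$ changes when $y$ moves. However, the product $\nabla_x\nabla_yg\,v$ used by stocBiO acts on a vector in the space of $y$. Following $\nabla_yg$ when $x$ moves requires its transpose, the forward-mode product.

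- The focus of this paper is the number of lower-level gradients that the other three oracles cannot replace, and how this number depends on the access to the samples.

### 1.1 Main Contributions

We first prove that $\Omega(\kappa^{15/2}\epsilon^{-7/4})$ lower-level gradients are necessary with the access of stocBiO. The only noise in the hard instance is a bounded additive error in $\nabla_yG$.

We then give an algorithm, transBiO, that attains this bound with the same access. For $\epsilon\ge\kappa^{-6}$, this also settles the total oracle complexity. In particular, at fixed accuracy the optimal exponent of $\kappa$ is $15/2$, where the best known exponent was $9$.

Finally, the same algorithm and construction give the optimal count in two stronger access models (Table 2). To our knowledge, this is the first separation between reverse-mode and forward-mode products in the complexity of stochastic bilevel optimization.

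**Table 2.** Optimal number of lower-level gradients.

| Access model | Optimal order $\mathcal G(\kappa,\epsilon)$ |
|---|---|
| Standard (as in stocBiO) | $\kappa^{15/2}\epsilon^{-7/4}$ |
| Reuse (a sample may be queried again) | $\kappa^{6}\epsilon^{-3/2}$ |
| Forward (forward-mode products allowed) | $\kappa^{6}\epsilon^{-1}$ |

### 1.2 Related Work

**Upper bounds.** The rate $\kappa^9\epsilon^{-2}$ reappears in Chen et al. (2021) and Arbel and Mairal (2022). Chen et al. (2026) list it as the upper bound for stochastic Hessian-vector methods. Reusing samples gives $\epsilon^{-3/2}$ up to logarithms (Khanduri et al., 2021; Yang et al., 2021), and Ying et al. (2026) obtain $\kappa^7\epsilon^{-3/2}$ total calls under mean-square smoothness. For finite sums, Zhou and Niu (2026) use convexity of each sample to control tracking errors, as we do in Lemma 2.

**Lower bounds.** Chen et al. (2026) prove that $\Omega(\kappa^4\epsilon^{-2})$ total calls are needed by stochastic Hessian-vector methods with bounded-variance oracles. Kwon et al. (2024), Gu et al. (2026) and Pan and Yang (2026) prove bounds of order $\epsilon^{-3}$ for first-order oracles. None of these bounds the number of lower-level gradients when second-order products are free.

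**Techniques.** Our algorithm combines several known devices:

- recursive estimators (Nguyen et al., 2017; Fang et al., 2018) in their Hessian-vector form (Arjevani et al., 2020);
- gradients at extrapolated points (Arnold et al., 2019), which give the single-level rate $\epsilon^{-7/4}$ of Cutkosky and Mehta (2020);
- the warm start and decaying batches of Ji et al. (2021).

Our construction uses hidden directions and smooth indicators of the current stage (Carmon et al., 2020; Arjevani et al., 2023). It also uses the amplification $y^*\approx\kappa x$ (Chen et al., 2026), and a scalar lower-level variable that carries part of the objective (Kwon et al., 2024; Pan and Yang, 2026). Peng et al. (2026) hide a weak signal in every sample to handle individually smooth losses. The new ingredient here is a sequence of traps, each of which can be escaped only by learning a separate perturbation of $\nabla_yg$ of size $\sqrt\epsilon/\kappa^3$.

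## 2 Algorithms

We normalize the smoothness constants to one, so the strong convexity parameter is $1/\kappa$. A batch $\mathcal S$ in place of a sample denotes an average over the batch. All batches are freshly drawn. Set

$$
\delta=\frac{\sqrt\epsilon}{220},\qquad \eta=\frac{\delta}{\kappa^3},\qquad K=\Big\lceil\frac1{\delta\eta}\Big\rceil,\qquad n_0=\Big\lceil\frac{\kappa^2}{\delta^2}\Big\rceil .
$$

### 2.1 An Inner Loop without Gradients

Given an estimate $r$ of $\nabla_yg(x,y)$, Algorithm 1 runs gradient descent and updates $r$ by Hessian-vector products.

**Algorithm 1:** $\mathrm{Solve}(y,r;B,t)$, at a fixed $x$.

1. If $\|r\|\le t$, return $(y,r)$.
2. Draw $n=\lceil B\|r\|\rceil$ samples $\zeta_i$ and independent uniform $U_i\in[0,1]$.
3. Set $r'=r-\frac1n\sum_i\nabla_y^2G(x,y-U_ir;\zeta_i)\,r$.
4. Replace $(y,r)$ by $(y-r,r')$ and go to step 1.

The *linear version* evaluates all Hessians at one fixed point, and its variable is called $v$.

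The operation $\mathrm{Refresh}(t)$ sets $a=\nabla_yG(x,y;\mathcal S)$ with $|\mathcal S|=\lceil t^{-2}\rceil$. It then sets $(y,a)\leftarrow\mathrm{Solve}(y,a;\|a\|/t^2,t)$.

### 2.2 Transporting the Lower-Level Gradient

When $x$ moves to $x+\eta s$ with $\|s\|=1$, we estimate $d=\nabla_yg(x+\eta s,y)-\nabla_yg(x,y)$. The estimate $\widehat d$ and the refresh period $m$ depend on the access model.

- **Standard.** Take $m=\lfloor\eta^{-1/2}\rfloor$ and independent batches $\mathcal S,\mathcal S'$ of size $m^3$. Set $\widehat d=\eta m\,[\nabla_yG(x+s/m,y;\mathcal S)-\nabla_yG(x,y;\mathcal S')]$.
- **Reuse.** Take $m=\lceil1/\eta\rceil$ and $|\mathcal S|=m$. Set $\widehat d=\nabla_yG(x+\eta s,y;\mathcal S)-\nabla_yG(x,y;\mathcal S)$.
- **Forward.** Take $m=K$. Set $\widehat d=\frac\eta m\sum_{i=1}^m[\nabla_x\nabla_yG(x+U_i\eta s,y;\zeta_i)]^\top s$.

**Algorithm 2:** transBiO.

1. Set $x_0=0$ and $y=0$. Run $\mathrm{Refresh}(2^i\eta)$ for $i=\lfloor\log_2\frac1{\kappa\eta}\rfloor,\dots,1$.
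2. For $k=0,\dots,K-1$:
   - **(a)** If $m$ divides $k$, run $\mathrm{Refresh}(\eta)$ at $x_k$. Otherwise compute $\widehat d$ for the move $x_{k-1}\to x_k$, and set $(y,a)\leftarrow\mathrm{Solve}(y,a+\widehat d;\,m/\eta,\eta)$ at $x_k$. Put $y_k=y$.
   - **(b)** If $\lceil\kappa\rceil$ divides $k$, set $p=(p_x,p_y)=\nabla F(x_k,y_k;\mathcal S)$ with $|\mathcal S|=n_0$.
   - **(c)** Obtain $v$ from the linear version of $\mathrm{Solve}(0,-p_y;n_0,\delta/\kappa)$, with Hessians at $(x_k,y_k)$.
   - **(d)** Set $h_k=p_x-\nabla_x\nabla_yG(x_k,y_k;\mathcal S)v$ with $|\mathcal S|=n_0$.
   - **(e)** Set $x_{k+1}=x_k-\eta h_k/\|h_k\|$, using any unit direction if $h_k=0$.
3. Output $\bar x=x_k$, with $k$ uniform among the $\lceil K/2\rceil$ indices of smallest $\|h_k\|$.

## 3 Definitions and Assumptions

**Assumption 1.** Each $F(\cdot\,;\xi)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. Also, $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.

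**Assumption 2.** Each $G(\cdot\,;\zeta)$ is twice continuously differentiable, with $\kappa^{-1}I\preceq\nabla_y^2G\preceq I$ and $\|\nabla_x\nabla_yG\|\le1$. Both matrices are $1$-Lipschitz in $(x,y)$.

**Assumption 3.** At every point, $\mathbb E\|\nabla_yG-\nabla_yg\|^2\le1$.

Let $\mathcal P(\kappa)$ be the class of such problems in all finite dimensions. Up to normalization, these are the conditions used in the analysis of stocBiO.

Ji et al. (2021) *state* smoothness and bounded variance for the full gradient $\nabla G$, although stocBiO never evaluates $\nabla_xG$. To cover that statement, let $\mathcal P^+(\kappa)$ be the subclass in which $\nabla G$ is $1$-Lipschitz and has variance at most $1$.

**Definition 1 (access models).** In the *standard* model, a call chooses $(x,y)$ and $v$ and receives one of

$$
\nabla F(x,y;\xi),\qquad\nabla_yG(x,y;\zeta),\qquad\nabla_x\nabla_yG(x,y;\zeta)v,\qquad\nabla_y^2G(x,y;\zeta)v
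$$

for a fresh sample. In the *reuse* model, a call may instead name an earlier sample. The *forward* model adds the call $[\nabla_x\nabla_yG(x,y;\zeta)]^\top s$ to the standard model. Each complexity is the worst-case expected number of calls of the corresponding type.

**Definition 2 (solver).** An *$\epsilon$-solver* for a class is a randomized algorithm with $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ on every instance. Its expected total number of calls must be bounded by some function of $(\kappa,\epsilon)$, which may be arbitrarily large.

Independence of the dimension is needed because $\dim y$ reverse-mode products can replace a forward-mode product.

**Definition 3 (locality).** A solver is *$R$-local* if, on every instance, with probability at least $3/4$ all its queries satisfy $\|y-y^*(x)\|\le R$.

## 4 Main Results

### 4.1 Upper Bound

Let $\mathcal G(\kappa,\epsilon)$ be as in Table 2.

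**Theorem 1.** *Let $\kappa\ge1$ and $0<\epsilon\le1$. In each model, transBiO is an $\epsilon$-solver for $\mathcal P(\kappa)$ with the following complexities.*

- *Gradients: $\mathrm{Gc}(G,\epsilon)=\mathcal O(\mathcal G(\kappa,\epsilon))$ and $\mathrm{Gc}(F,\epsilon)=\mathcal O(\kappa^4\epsilon^{-2})$.*
- *Products in the standard model: $\mathrm{JV}(G,\epsilon)=\mathcal O(\kappa^5\epsilon^{-2})$ and $\mathrm{HV}(G,\epsilon)=\mathcal O(\kappa^6\epsilon^{-2})$.*
- *Products in the other two models: $\mathcal O(\kappa^7\epsilon^{-2})$ in total.*

*Moreover, transBiO is $R_0$-local for an absolute constant $R_0$.*

### 4.2 Lower Bound

**Theorem 2.** *There are absolute constants $\kappa_0,\epsilon_0,c_0>0$ with the following property. Fix a model, $\kappa\ge\kappa_0$, $\epsilon\le\epsilon_0$ and any integer $N$. There is a distribution on $\mathcal P(\kappa)$ under which every randomized algorithm has probability at most $1/4$ of doing all of the following:*

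1. *stopping after at most $N$ calls;*
2. *using fewer than $c_0\,\mathcal G(\kappa,\epsilon)$ lower-level gradients;*
3. *returning $\bar x$ with $\|\nabla\Phi(\bar x)\|^2<16\epsilon$.*

*This remains true if calls other than $\nabla_yG$ may be answered exactly on request. Consequently, every $\epsilon$-solver for $\mathcal P(\kappa)$ has $\mathrm{Gc}(G,\epsilon)=\Omega(\mathcal G(\kappa,\epsilon))$.*

The queries are unrestricted, and the dimension is polynomial in $\kappa$, $1/\epsilon$ and $N$.

The exponents have a simple explanation. An error $b=\sqrt\epsilon/\kappa^3$ in $\nabla_yg$ can change the hypergradient by $\sqrt\epsilon$, and resolving it costs $b^{-2}$ samples. A Lipschitz Jacobian allows a new perturbation of size $b$ whenever $x$ travels a distance $\sqrt b$. The descent path can have length $\epsilon^{-1/2}$. The total is

$$
\epsilon^{-1/2}\,b^{-1/2}\,b^{-2}=\kappa^{15/2}\epsilon^{-7/4}.
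$$

With reuse, the noise must be renewed along with the perturbation, which takes a distance of order one. With forward-mode products, only the initial measurement remains.

**Corollary 1.** *For $\kappa\ge\kappa_0$ and $\kappa^{-6}\le\epsilon\le\epsilon_0$, the optimal total number of calls in the standard model is $\Theta(\kappa^{15/2}\epsilon^{-7/4})$. In the forward model, $\mathcal O(\kappa^{13/2}\epsilon^{-3/2}+\kappa^6\epsilon^{-2})$ total calls suffice.*

Thus forward mode saves at least a factor of order $\kappa$ at fixed accuracy, even when every call is charged.

### 4.3 Jointly Smooth Lower-Level Losses

**Theorem 3.** *Fix $R\ge R_0$. For sufficiently large $\kappa$ and small $\epsilon$, the optimal $\mathrm{Gc}(G,\epsilon)$ among $R$-local $\epsilon$-solvers for $\mathcal P^+(\kappa)$ is $\Theta(\mathcal G(\kappa,\epsilon))$ in each model. The constants and thresholds depend only on $R$. In the forward model, locality is not needed.*

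In the standard and reuse models, we do not know whether distant queries can reduce the count on $\mathcal P^+(\kappa)$.

## 5 Conclusion

The lower-level gradient complexity of stocBiO can be improved by a factor of order $\kappa^{3/2}\epsilon^{-1/4}$ with the same oracles, and on $\mathcal P(\kappa)$ by no more. Further savings require sample reuse or forward-mode products, and we have determined the optimum for each. The optimality of the other three columns of Table 1 is not addressed here.

## References

- Arbel, M. and Mairal, J. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A. and Sridharan, K. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
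- Arnold, S., Manzagol, P.-A., Babanezhad, R., Mitliagkas, I. and Le Roux, N. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chen, L., Ji, K. and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- Chen, T., Sun, Y. and Yin, W. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. ICML, 2020.
- Fang, C., Li, C. J., Lin, Z. and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Gu, Z., Wu, Q. and Yang, J. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
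- Ji, K., Yang, J. and Liang, Y. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021. arXiv:2010.07962.
- Khanduri, P., Zeng, S., Hong, M., Wai, H.-T., Wang, Z. and Yang, Z. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS, 2021.
- Kwon, J., Kwon, D. and Lyu, H. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
- Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Pan, L. and Yang, J. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Peng, Y., Tang, Z. and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Yang, J., Ji, K. and Liang, Y. Provably faster algorithms for bilevel optimization. NeurIPS, 2021.
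- Ying, J., Wu, G. and Liao, Y. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.
- Zhou, Q. and Niu, S. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

# Supplementary Materials

## A Supporting Lemmas

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and define

$$
\bar h(x,y)=\nabla_xf-\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}\nabla_yf .
$$

Implicit differentiation gives $\nabla\Phi(x)=\bar h(x,y^*(x))$.

**Lemma 1** (cf. Ghadimi and Wang, 2018). *The maps $y^*$, $\bar h$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $4\kappa^2$ and $8\kappa^3$.*

*Proof.* The derivative of $y^*$ has norm at most $\|[\nabla_y^2g]^{-1}\|\,\|\nabla_x\nabla_yg\|\le\kappa$. Varying the four factors in $\bar h$ one at a time gives the constant $1+\kappa+\kappa^2+\kappa\le4\kappa^2$. Composing with $x\mapsto(x,y^*(x))$ gives the last claim. ∎

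**Lemma 2.** *Condition on the input of $\mathrm{Solve}$, and suppose $Bt\ge1$. Let $(y^i,r^i)$ be its iterates and $e^i=r^i-\nabla_yg(x,y^i)$. In the linear version, let $e^i=r^i-(\nabla_y^2g\,v^i-p_y)$. Then:*

1. *The loop terminates, $\sum_i\|r^i\|\le\kappa\|r^0\|$, and at most $2\kappa B\|r^0\|$ products are used.*
2. *The sequence $e^i-e^0$ is a martingale with second moment at most $2\|r^0\|/B$.*

*Proof.* One step has the form $r'=(I-\widehat H)r$ with $\kappa^{-1}I\preceq\widehat H\preceq I$. Hence $\|r'\|\le(1-1/\kappa)\|r\|$. Its batch size is at most $2B\|r\|$, since $B\|r\|>1$. This proves part 1.

Averaging over $U_i$ and $\zeta_i$ gives $\mathbb E\widehat Hr=\nabla_yg(x,y)-\nabla_yg(x,y-r)$. In the linear version, $\mathbb E\widehat Hr=\nabla_y^2g\,r$. In both cases the increment of $e$ is $\mathbb E\widehat Hr-\widehat Hr$, which is centered.

Each sampled Hessian satisfies $H^2\preceq H$, so this increment has variance at most $\mathbb E[r^\top\widehat Hr]/n$. Since also $\widehat H^2\preceq\widehat H$,

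$$
r^\top\widehat Hr\le\|r\|^2-\|r'\|^2\le2\|r\|(\|r\|-\|r'\|).
$$

As $n\ge B\|r\|$, the variance is at most $(2/B)\,\mathbb E[\|r\|-\|r'\|]$. Summing over the steps proves part 2. ∎

The next lemma is the information bound behind Theorem 2.

**Lemma 3.** *Let $\theta,\zeta^1,\dots,\zeta^N$ be independent $\mathcal N(0,I_D/D)$ vectors. A randomized player adaptively makes at most $n$ looks and $N'$ probes.*

- *A look at $i$ reveals $b\theta+\zeta^i$.*
- *A probe at $v$ reveals $\langle\theta,v\rangle$ and all $\langle\zeta^i,v\rangle$.*

*The probability that some probe satisfies $\langle\theta,v\rangle>\|v\|/8$ is at most $256b^2n+512N'/D$.*

*Proof.* Fix the player's random seed. Each observation is a linear function of a Gaussian vector, selected from the past observations. By induction, the posterior is the Gaussian law obtained by treating the selected functions as fixed.

Let $V$ be the span of the probes so far, and let $n'$ be the number of distinct looks. The components of all vectors in $V$ are known. In $V^\perp$, the player has $n'$ independent noisy observations of $b\theta$. The posterior covariance of $\theta$ is therefore

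$$
\Sigma=\frac{\mathrm{Proj}_{V^\perp}}{D(1+b^2n')},\qquad\text{so}\qquad \operatorname{tr}\Sigma\ge1-\frac{N'}D-b^2n .
$$

The posterior mean $\bar\theta$ is a martingale, and $\mathbb E\|\bar\theta\|^2=1-\mathbb E\operatorname{tr}\Sigma$. By Doob's inequality, $\|\bar\theta\|$ ever exceeds $1/16$ with probability at most $256(N'/D+b^2n)$.

Since $\Sigma\preceq I/D$, Chebyshev's inequality shows that each new probe has $\langle\theta-\bar\theta,v\rangle>\|v\|/16$ with probability at most $256/D$. A union bound finishes the proof. ∎

## B Proof of Theorem 1 and Corollary 1

**Tracking error.** Let $e=a-\nabla_yg(x,y)$. By Assumption 3 and Lemma 2, after $\mathrm{Refresh}(t)$ the error $e$ is conditionally centered with variance at most $3t^2$. Since $\|a\|\le t$, we get $\|\nabla_yg(x,y)\|_{L^2}\le3t$.

In all three models, conditionally on the past,

$$
\|\mathbb E\widehat d-d\|\le\eta/m,\qquad\mathbb E\|\widehat d-\mathbb E\widehat d\|^2\le2\eta^2/m.\tag{2}
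$$

In the reuse and forward models, this holds because $\widehat d$ averages $m$ independent unbiased terms of norm at most $\eta$. In the standard model, the variance is at most $2(\eta m)^2/m^3$. Taylor's formula places $\mathbb E\widehat d$ within $\eta/(2m)$ of $\eta[\nabla_x\nabla_yg]^\top s$, and places $d$ within $\eta^2/2\le\eta/(2m)$ of the same vector. This gives (2).

Since $\|d\|\le\eta$, (2) implies $\mathbb E\|a+\widehat d\|\le5\eta$. By Lemma 2, the subsequent call to $\mathrm{Solve}$ adds centered error of variance at most $10\eta^2/m$.

Fewer than $m$ such steps follow each refresh. The martingale part of $e$ thus has variance at most $(3+2+10)\eta^2$, and the accumulated bias is at most $\eta$. Hence $\|e\|_{L^2}\le5\eta$, and

$$
\|\nabla_yg(x_k,y_k)\|_{L^2}\le6\eta,\qquad\|y_k-y^*(x_k)\|_{L^2}\le6\kappa\eta.\tag{3}
$$

**Hypergradient error.** The vector $p$ was computed at most $\kappa$ iterations earlier. By (3) and Lemma 1,

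$$
\|p-\nabla f(x_k,y_k)\|_{L^2}\le\delta/\kappa+12\kappa\eta+(1+\kappa)\kappa\eta\le15\delta/\kappa .
$$

Since $\|p_y\|\le1$, Lemma 2 gives $\|v\|\le\kappa$ and $\|\nabla_y^2g\,v-p_y\|_{L^2}\le3\delta/\kappa$. The sampling error in step (d) is at most $\kappa/\sqrt{n_0}\le\delta$ in $L^2$. Therefore

$$
\|h_k-\bar h(x_k,y_k)\|_{L^2}\le(1+\kappa)\frac{15\delta}\kappa+3\delta+\delta\le34\delta .
$$

By (3) and Lemma 1, the error $E_k=\|h_k-\nabla\Phi(x_k)\|$ satisfies $\|E_k\|_{L^2}\le34\delta+24\delta\le60\delta$.

**Descent.** Lemma 1 gives

$$
\Phi(x_{k+1})\le\Phi(x_k)-\eta\|h_k\|+\eta E_k+4\delta\eta .
$$

Put $\bar E^2=\frac1K\sum_kE_k^2$. Summing over $k$ yields $\frac1K\sum_k\|h_k\|\le5\delta+\bar E$ on every sample path.

At each eligible output index, $\|h_k\|$ is at most twice this average. The mean of $E_k^2$ over the eligible indices is at most $2\bar E^2$. Thus

$$
\|\nabla\Phi(\bar x)\|_{L^2}\le130\delta+60\sqrt2\,\delta\le\sqrt\epsilon .
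$$

**Complexities.** Initialization uses $\mathcal O(\eta^{-2})$ lower-level gradients. Since $m\le K$, the later refreshes use $\mathcal O(K/(m\eta^2))$. Each transport step uses $2m^3$, $2m$ or $0$ gradients, according to the model. The totals are

$$
\mathcal O(\delta^{-1}\eta^{-5/2}),\qquad\mathcal O(\delta^{-1}\eta^{-2}),\qquad\mathcal O(\eta^{-2}),
$$

which are the three entries of Table 2.

Step (b) uses $\mathcal O(Kn_0/\kappa)=\mathcal O(\kappa^4\delta^{-4})$ upper-level gradients. Step (d) uses $Kn_0=\mathcal O(\kappa^5\delta^{-4})$ Jacobian-vector products.

By Lemma 2, $\mathrm{Refresh}(t)$ uses at most $2\kappa\|a\|^2/t^2$ Hessian-vector products. In expectation, this is $\mathcal O(\kappa^3)$ for the first refresh. It is $\mathcal O(\kappa)$ for every later one, whose incoming gradient has $L^2$ norm at most $7t$. The other calls in step (a) use $\mathcal O(\kappa m)$ products in expectation, and step (c) uses at most $2\kappa n_0$. Hence

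$$
\mathrm{HV}(G,\epsilon)=\mathcal O\big(K\kappa(m+n_0)\big).\tag{4}
$$

In the standard model $m\le n_0$, which gives $\mathcal O(\kappa^6\delta^{-4})$. In the other models $m\le K$, which gives $\mathcal O(\kappa^7\delta^{-4})$. The forward model also uses at most $Km$ forward products.

**Locality.** In a nonlinear call to $\mathrm{Solve}$, we have $y^{i+1}=y^i-\nabla_yg(x,y^i)-e^i$. The exact gradient step contracts by $1-1/\kappa$, so

$$
\max_i\|y^i-y^*(x)\|\le\|y^0-y^*(x)\|+\kappa\max_i\|e^i\| .
$$

By the tracking bounds and Doob's inequality, the right side has $L^2$ norm $\mathcal O(1)$ in the first call. In each later call with threshold $t$, it has $L^2$ norm $\mathcal O(\kappa t)$. The sum of the squared bounds over all calls is $\mathcal O(1+K\kappa^2\eta^2)=\mathcal O(1)$.

Every query either lies on a segment between these iterates, or is obtained from an iterate by moving $x$ at most $2\sqrt\eta$. Such a move changes $y^*(x)$ by at most $2\kappa\sqrt\eta\le2$. Markov's inequality now gives $R_0$-locality. ∎

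**Proof of Corollary 1.** For $\epsilon\ge\kappa^{-6}$, we have $\kappa^6\epsilon^{-2}\le\kappa^{15/2}\epsilon^{-7/4}$. The first claim therefore follows from Theorems 1 and 2.

In the forward model, (2) holds for every $m\le K$. Choose $m=\lceil1/(\eta\sqrt\kappa)\rceil$. Both $K/(m\eta^2)$ and $K\kappa m$ are then $\mathcal O(\kappa^{13/2}\delta^{-3})$, and (4) gives the second claim. ∎

## C Proof of Theorem 2

In this section, $\kappa\ge1$ and $\delta$ are construction parameters, which we rescale at the end. The letter $C$ denotes absolute constants, independent of all dimensions. We take $\delta$ below a sufficiently small absolute constant and set

$$
b=\delta/\kappa^3,\qquad\lambda=\delta/\kappa^2,\qquad\Lambda=\delta/\kappa .
$$

The instance has $T$ stages of length $\ell$. In the standard model $\ell=\sqrt b$, and otherwise $\ell=1$. In the forward model $T=1$, and otherwise $T=\lfloor1/(\delta\ell)\rfloor$. In every case,

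$$
b\le\ell^2,\qquad\lambda/\ell\le\sqrt\delta,\qquad\delta\ell T\le1.\tag{5}
$$

Let $D=2^{16}T(N+1)$. The variables are $x=(x_1,\dots,x_T)$ and $y=(y_1,\dots,y_T,w,z)$, where $x_j,y_j,w\in\mathbb R^D$ and $z\in\mathbb R$.

Stage $j$ has a uniformly random unit vector $u_j$ and a *key* $\theta_j$. The key has the law $\mathcal N(0,I_D/D)$ conditioned on $1/2\le\|\theta_j\|^2\le2$. A sample is $\zeta=(\zeta_1,\dots,\zeta_T)$, and its components have the same conditioned law, which has mean zero. All these vectors are independent.

Each block $x_j$ will see a cone-shaped trap with an exit in direction $u_j$. At the true lower-level solution, $w$ aligns with $\theta_j$ and activates a term that removes the stationary point of the trap. An algorithm sees that term only after it has learned the key.

### C.1 The Trap and the Stage Indicators

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\bar\chi=1-\chi$ and

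$$
\psi(\gamma)=1-16\int_0^\gamma\chi(4s-1)\,ds .
$$

For $a\in\mathbb R^D$ and $r>0$, define

$$
\nu(a,r)=\sqrt{\|a\|^2+r^2},\qquad W_j(a,r)=\nu\,\psi\big(\langle u_j,a\rangle/\nu\big).
$$

The function $W_j$ is positively homogeneous of degree one in $(a,r)$. The $k$-th derivatives of $\nu$ and of $\langle u_j,a\rangle/\nu$ have norms at most $C\nu^{1-k}$ and $C\nu^{-k}$. Hence

$$
\|\nabla^kW_j\|\le C\nu^{1-k},\qquad k=0,1,2,3.\tag{6}
$$

**Lemma 4.** *Let $\beta\ge0$. If $\nu\ge2r$ or $\beta\ge10$, then $\|\nabla_aW_j(a,r)-\beta u_j\|\ge1/2$.*

*Proof.* Put $\gamma=\langle u_j,a\rangle/\nu$ and $\alpha=\psi(\gamma)-\gamma\psi'(\gamma)$. Then

$$
\nabla_aW_j=\alpha\,a/\nu+\psi'(\gamma)u_j .
$$

As a function of $\gamma$, $\alpha$ equals $1$ up to $1/4$, is nondecreasing, and equals $\psi(1/2)+8$ from $1/2$ on. Thus $1\le\alpha\le9$.

The $u_j$-component of $\nabla_aW_j-\beta u_j$ is $\alpha\gamma+\psi'(\gamma)-\beta$. This is at most $-1$ if $\beta\ge10$, at most $-7$ if $\gamma\ge1/2$, and at most $-1/2$ if $\gamma\le-1/2$.

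In the remaining case, $|\gamma|<1/2$ and $\nu\ge2r$. The component orthogonal to $u_j$ then has squared norm $\alpha^2(1-\gamma^2-r^2/\nu^2)\ge1/2$. ∎

Define the progress $\pi_j$ and the stage indicator $A_j$ by

$$
\pi_j(x_j)=-\frac{W_j(x_j,\lambda)}{\ell},\qquad q_j=\sum_{i<j}\bar\chi(\pi_i-3)^2,\qquad A_j(x)=\bar\chi(2q_j)\,\bar\chi(\pi_j-2).
$$

**Lemma 5.** *The functions $A_j$ take values in $[0,1]$ and have disjoint closed supports. They satisfy $\|\nabla^kA_j\|\le C\ell^{-k}$ for $k=1,2$.*

*Proof.* The support of $A_j$ lies in $\{q_j\le1/2,\ \pi_j\le3\}$. On this set, $q_i\ge1$ for all $i>j$. This gives disjointness.

Where $\pi_i\ge2$, (6) gives $\nu(x_i,\lambda)\ge\ell/C$, and hence $\|\nabla^k\pi_i\|\le C\ell^{-k}$. The same bounds therefore hold everywhere for $\bar\chi(\pi_i-2)$ and $\bar\chi(\pi_i-3)$.

The summands of $q_j$ depend on different blocks. Thus $\|\nabla q_j\|^2\le Cq_j/\ell^2$ and $\|\nabla^2q_j\|\le C/\ell^2$. Since $q_j\le1/2$ on the support, the chain rule finishes the proof. ∎

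### C.2 The Instance

Put $\vartheta(s)=50\arctan s$ and

$$
\Gamma_j(w)=\chi\Big(\frac{8\langle\theta_j,w\rangle}{\nu(w,\lambda)}-1\Big).
$$

Then $\vartheta'>0$ everywhere and $\vartheta'\ge10$ on $[-2,2]$. Also, $\|\nabla^k\Gamma_j\|\le C\lambda^{-k}$ for $k\le3$, and $\Gamma_j(\lambda\theta_j)=1$ because $\|\theta_j\|^2\ge1/2$.

For $\rho>0$, let $r_\rho(z)=\rho+\chi(|z|/\rho-1)(|z|-\rho)$. This smooth function equals $\rho$ for $|z|\le\rho$ and equals $|z|$ for $|z|\ge2\rho$. Define

$$
H_j(y_j,w,z)=\lambda\Big[W_j(y_j,r_\lambda(z))-W_j(y_j,r_\Lambda(z))-\lambda\,\vartheta\Big(\frac{\langle u_j,y_j\rangle}\lambda\Big)\Gamma_j(w)\,\bar\chi\Big(\frac{|z|}\lambda-1\Big)\Big],
$$

$$
P_j=z\,H_j(y_j,w,z),\qquad Q_j=\frac\kappa2H_j(y_j,w,0)^2 .
$$

The keys enter the lower-level gradient through

$$
c(x;\zeta)=\begin{cases}b\sum_jA_j(x)\theta_j+\zeta_1&\text{(standard)},\\[2pt] \sum_jA_j(x)(b\theta_j+\zeta_j)&\text{(reuse)},\\[2pt] b\theta_1+\zeta_1&\text{(forward)}.\end{cases}
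$$

Finally, let $\varphi(s)=\int_0^s\bar\chi(s'-4)\,ds'$. It equals $s$ for $s\le4$ and never exceeds $5$. The losses are

$$
F(x,y)=z-\delta\ell\sum_j\varphi\big(\pi_j(y_j/\kappa)\big),\tag{7}
$$

$$
G(x,y;\zeta)=\frac{\|y\|^2}{2\kappa}-\sum_j\langle x_j,y_j\rangle-\langle c(x;\zeta),w\rangle+\sum_j\big(A_j(x)^2Q_j-A_j(x)P_j\big).\tag{8}
$$

**Lemma 6.** *The function $F$ and its gradient are $C$-Lipschitz. Each $G$ is $1/(2\kappa)$-strongly convex in $y$. The matrices $\nabla_y^2G$ and $\nabla_x\nabla_yG$ have norm at most $C$ and are $C$-Lipschitz. The variance of $\nabla_yG$ is at most $2$.*

*Proof.* By (5) and (6), each summand of $F$ has gradient at most $C\delta/\kappa$ and Hessian at most $C\delta\kappa^{-2}(1/\lambda+1/\ell)\le C$. The summands use different blocks, and $T\delta^2/\kappa^2\le\lambda/\ell\le1$. This proves the claims on $F$.

Put $\omega=\max\{\lambda,|z|\}$. For $\rho\in\{\lambda,\Lambda\}$, we have $r_\rho\ge\omega/2$ and $|r_\rho^{(k)}|\le Cr_\rho^{1-k}$ for $k=1,2,3$. By (6) and the chain rule, the $k$-th derivative of $W_j(y_j,r_\rho(z))$ is at most $C\omega^{1-k}$. The third term in the bracket defining $H_j$ obeys the same bound, since it vanishes for $|z|\ge2\lambda$.

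Moreover, $|r_\Lambda-r_\lambda|\le2\Lambda$, and these two functions coincide for $|z|\ge2\Lambda$. Hence $H_j=0$ for $|z|\ge2\Lambda$, and

$$
|H_j|\le C\lambda\Lambda,\qquad\|\nabla^kH_j\|\le C\lambda\omega^{1-k}\quad(k=1,2,3).\tag{9}
$$

We apply the product rule, using $\lambda\Lambda=\delta b$, $\kappa\Lambda=\delta$, and $|z|\le\min\{\omega,2\Lambda\}$ on the support of $H_j$. For $S\in\{P_j,Q_j\}$, this gives

$$
|S|+\|\nabla S\|\le Cb,\qquad\|\nabla^2S\|\le C\lambda,\qquad\|\nabla^3S\|\le C.\tag{10}
$$

Near any $x$, at most one $A_j$ is nonzero. So $\|\nabla_y^2G-I/\kappa\|\le C\lambda\le1/(2\kappa)$.

By Lemma 5 and (10), the last sum in (8) has the following derivative bounds:

| $\nabla_x\nabla_y$ | $\nabla_x^2\nabla_y$ | $\nabla_x\nabla_y^2$ | $\nabla_y^3$ |
|---|---|---|---|
| $Cb/\ell$ | $Cb/\ell^2$ | $C\lambda/\ell$ | $C$ |

All four are at most $C$ by (5). Likewise, $c$, $\nabla c$ and $\nabla^2c$ are bounded by $C$ in each model. Finally, $\|c-\mathbb E_\zeta c\|^2\le2$. ∎

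**Lemma 7.** *We have $\|y^*(0)\|\le1$ and $\Phi(0)-\inf\Phi\le C$. If $\|\nabla\Phi(x)\|<\delta/4$, then $\langle u_j,x_j\rangle>\|x_j\|/4$ for every $j$.*

*Proof.* Put $w^*(x)=\kappa\,\mathbb E_\zeta c(x;\zeta)$. On the slab $|z|<\lambda$, the function $H_j$ does not depend on $z$. There, up to a function of $x$,

$$
2\kappa\,g=\sum_j\|y_j-\kappa x_j\|^2+\|w-w^*\|^2+\Big(z-\kappa\sum_jA_jH_j(y_j,w,0)\Big)^2 .
$$

The point at which all these squares vanish has $|z|\le C\delta\lambda<\lambda$ by (9). It is a stationary point of a strongly convex function, so it equals $y^*(x)$. In particular, $\|y^*(0)\|\le C\lambda\le1$.

Substituting $y^*(x)$ into (7) and using homogeneity gives

$$
\Phi(x)=-\delta\ell\sum_j\varphi(\pi_j(x_j))+\delta\sum_jA_j(x)Z_j(x),\tag{11}
$$

$$
Z_j(x)=W_j(x_j,b)-W_j(x_j,\lambda)-b\,\vartheta\big(\langle u_j,x_j\rangle/b\big)\,\Gamma_j(w^*(x)).
$$

We have $|Z_j|\le C\lambda$ and $\pi_j(0)=-\lambda/\ell$. The initial gap is therefore at most $\delta\lambda T+5\delta\ell T+C\delta\lambda\le C$.

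If $\pi_j\ge4$, then $W_j(x_j,\lambda)<0$, which forces $\langle u_j,x_j\rangle>\|x_j\|/4$. It remains to show that $\|\nabla\Phi(x)\|\ge\delta/4$ whenever some $\pi_j<4$. Take the smallest such $j$, so that $q_j=0$, and vary only $x_j$.

*Case 1: $\pi_j<2$.* Locally, $A_j=1$ and $w^*=\lambda\theta_j$, so $\Gamma_j(w^*)=1$. The two terms $W_j(x_j,\lambda)$ in (11) cancel. Thus

$$
\nabla_{x_j}\Phi=\delta\big[\nabla_aW_j(x_j,b)-\vartheta'(\langle u_j,x_j\rangle/b)\,u_j\big].
$$

If $\nu(x_j,b)<2b$, then $\vartheta'\ge10$ at this argument. So Lemma 4 applies in either situation, and the norm is at least $\delta/2$.

*Case 2: $2\le\pi_j<4$.* Here $\nu(x_j,\lambda)\ge\ell/C\ge2\lambda$ and $\langle u_j,x_j\rangle\ge\nu/4\ge\ell/C$. By Lemma 4 with $\beta=0$, the first term of (11) has $x_j$-gradient of norm at least $\delta/2$.

At most one product $A_iZ_i$ is locally nonzero. Its $x_j$-gradient has three contributions.

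- Differentiating $A_i$ gives at most $C\lambda/\ell$.
- Differentiating $w^*$ gives at most $Cb/\ell$, because $\|\nabla w^*\|\le C\lambda/\ell$.
- If $i=j$, the direct dependence on $x_j$ gives at most $C\lambda/\ell$. Indeed, (6) bounds $\|\nabla_aW_j(x_j,b)-\nabla_aW_j(x_j,\lambda)\|$ by $C\lambda/\ell$, and $\vartheta'(\langle u_j,x_j\rangle/b)\le Cb^2/\ell^2$.

By (5), $\|\nabla_{x_j}\Phi\|\ge\delta/2-C\delta^{3/2}\ge\delta/4$. ∎

### C.3 Counting Lower-Level Gradients

Run the algorithm for at most $N$ calls. If it stops, treat its output as one further query at $(\bar x,0)$. Say that a query *touches* stage $j$ if

$$
\langle u_j,x_j\rangle>\frac{\|x_j\|}4,\quad\text{or}\quad\langle u_j,y_j\rangle>\frac{\|y_j\|}4,\quad\text{or}\quad\langle\theta_j,w\rangle>\frac{\|w\|}8.\tag{12}
$$

A call to $\nabla_yG$ is *charged* to stage $j$ if $A_j(x)>0$. By Lemma 5, each call is charged to at most one stage.

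Put $n=\lfloor2^{-13}b^{-2}\rfloor$. Call stage $j$ *cheap* if it is touched and at most $n$ calls are charged to it before its first touch.

**Lemma 8.** *With probability at least $3/4$, fewer than $T/2$ stages are cheap.*

*Proof.* First replace all keys and sample components by unconditioned Gaussians. Formulas (7) and (8) still define an oracle. At most $T(N+1)$ vectors are involved, and each violates the norm condition with probability at most $8/D$ by Chebyshev's inequality. The replacement therefore changes probabilities by at most $1/8$.

Fix $j$. Define a *censored* instance by replacing $W_j$ with $\nu$ and $\Gamma_j$ with $0$ everywhere. If (12) fails at a point, the two instances agree in a neighborhood of it. This is because $\nu(a,r)>\|a\|$, $\psi=1$ on $(-\infty,1/4]$, and $\chi=0$ on $(-\infty,0]$.

With shared randomness, the two runs thus make the same queries up to and including the first touch of stage $j$. They also charge the same calls before it. It suffices to bound the probability that stage $j$ is cheap in the censored run.

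The censored run is independent of $u_j$. By Chebyshev's inequality, one of the first two conditions in (12) ever holds with probability at most $32(N+1)/D$.

The censored instance depends on $\theta_j$ only through the term $-\langle c(x;\zeta),w\rangle$. A player in Lemma 3, with $\theta=\theta_j$, can therefore simulate the censored run. The player generates the data of the other stages and answers calls as follows.

- *Upper-level gradients and Hessian-vector products* do not involve $c$. Neither do forward products in the forward model, where $c$ is constant in $x$.
- *Reverse-mode products*, sampled or exact, involve the unknown vectors only through inner products with the $w$-block of $v$. One probe suffices.
- *Uncharged lower-level gradients* do not involve the unknown vectors. In the standard model, the player generates their noise. In the forward model there are none, since the censored $A_1$ equals $1$.
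- *Charged lower-level gradients* need one look. In the reuse and forward models, $\zeta^i$ is the $j$-th component of the $i$-th sample.

For a charged gradient in the standard model, let $\alpha=A_j(x)$. The player looks at an unused index $i$ and sets

$$
c=\alpha(b\theta+\zeta^i)+\sqrt{1-\alpha^2}\,\zeta',
$$

where $\zeta'\sim\mathcal N(0,I_D/D)$ is private. No earlier answer depended on $\zeta^i$, so this has the correct conditional law.

Before answering each query, the player also probes its $w$-block. The player stops instead of making an $(n+1)$-th look. This uses at most $2(N+1)$ probes. If stage $j$ is cheap through the third condition in (12), some probe satisfies the inequality of Lemma 3. Hence

$$
\Pr(\text{stage $j$ is cheap})\le256b^2n+\frac{1056(N+1)}D\le\frac1{16}.
$$

By Markov's inequality, at least $T/2$ stages are cheap with probability at most $1/8$. Restoring the conditioning adds at most $1/8$. ∎

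### C.4 Completing the Proof

Suppose that the algorithm stops within $N$ calls and $\|\nabla\Phi(\bar x)\|<\delta/4$. By Lemma 7, every stage is touched. On the event of Lemma 8, the number of lower-level gradients is therefore at least

$$
\frac T2(n+1)\ge2^{-14}\,\frac T{b^2}.
$$

In the three models, this has order $\kappa^{15/2}\delta^{-7/2}$, $\kappa^6\delta^{-3}$ and $\kappa^6\delta^{-2}$.

Divide $F$ and $G$ by a sufficiently large absolute constant $C_0$. By Lemmas 6 and 7, the instance then lies in $\mathcal P(2C_0\kappa)$, and the gradient threshold becomes $\delta/(4C_0)$. Choose $2C_0\kappa$ equal to the target condition number, and take $\delta=16C_0\sqrt\epsilon$. This proves the first statement of Theorem 2.

For an $\epsilon$-solver, choose $N$ at least $16$ times its bound on the expected number of calls. By Markov's inequality, conditions 1 and 3 each fail with probability at most $1/16$. So condition 2 fails with probability at least $5/8$. Some instance therefore requires at least $\frac58c_0\,\mathcal G(\kappa,\epsilon)$ lower-level gradients in expectation. ∎

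## D Proof of Theorem 3

The upper bound follows from Theorem 1, since $\mathcal P^+(\kappa)\subseteq\mathcal P(\kappa)$.

For the lower bound, (10) and Lemma 5 show that the last sum in (8) has $x$-Hessian at most $Cb/\ell^2\le C$. So only the term $-\langle c(x;\zeta),w\rangle$ can violate the additional conditions of $\mathcal P^+$. In the forward model this term does not depend on $x$, and Theorem 2 applies directly after enlarging $C_0$.

In the other two models, put $R'=R+2$. Define $\varsigma$ by $\varsigma(0)=\varsigma'(0)=0$ and $\varsigma''(r)=\chi(r-R')$. The function $\varsigma(\|w\|)$ is convex, vanishes for $\|w\|\le R'$, and has bounded second and third derivatives. At radius $r$, its Hessian has eigenvalues $\varsigma''(r)$ and $\varsigma'(r)/r$. Both are at least $1/2$ for $r\ge2R'+2$.

Replace $-\langle c,w\rangle$ in (8) by

$$
-\bar\chi(\|w\|-2R'-2)\,\langle c(x;\zeta),w\rangle+2C_R\,\varsigma(\|w\|).
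$$

The first term vanishes for $\|w\|\ge2R'+3$. Since $c$, $\nabla c$ and $\nabla^2c$ are bounded, we can choose $C_R$, depending only on $R$, to bound all its derivatives of order at most three that have order at most two in $x$.

The first term is linear in $w$ for $\|w\|\le2R'+2$. Beyond that radius, the second term offsets any negative curvature. The replacement is therefore convex in $w$, and strong convexity is preserved. The full Hessian of $G$ and the variance of $\nabla G$ are now bounded in terms of $R$ alone. After rescaling as in Appendix C.4, with $C_0$ depending on $R$, the instance lies in $\mathcal P^+(\kappa)$.

The modification changes nothing on $\|w\|<R'$. Since $\|w^*(x)\|\le1$, it preserves $y^*$, $\Phi$, and all answers at points with $\|y-y^*(x)\|\le R$. A run that stays within this distance coincides with the run on the unmodified instance.

For an $R$-local $\epsilon$-solver, choose $N$ as in Appendix C.4. It uses $\Omega(\mathcal G(\kappa,\epsilon))$ lower-level gradients with probability at least

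$$
1-\frac14-\frac14-\frac1{16}-\frac1{16}=\frac38 .
$$

Taking expectations completes the proof. ∎
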